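# A Computational Phase Transition in Bandit Models of Network Intrusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the optimal reward can be secured in polynomial time in Kronzilber's bandit model of network intrusion, on arbitrary known networks. An attack succeeds with a fixed probability $s<1$. A failed attack is detected with a fixed probability $d>0$, which removes the node it was launched from. Assuming $\mathrm{PSPACE}\ne\mathrm{BPP}$, the infimum over polynomial-time policies of the worst-case loss in expected reward per turn is exactly

$$\max\{0,\;1-d(1-s)/s\}.$$

Thus the critical relation $d=s/(1-s)$, proposed for a chain of computers, separates efficient near-optimal planning from PSPACE-hardness on general networks. For every degree bound $\Delta\ge3$ we obtain the corresponding exact loss, which is the survival probability of an explicit branching process. The algorithm handles known values and independent Beta priors. The hardness holds under randomized reductions, even when all values are known and equal to 0 or 1.

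# Chapter 1: Introduction

This chapter explains where our problem comes from and what we contribute.

## 1.1 Background and Motivation

Kronzilber [1] models an intruder as a bandit player who must acquire arms by spreading through a network. The first research question of that thesis asks whether an optimal policy can be found. It gives a dynamic program for a chain with known values, and an approximate calculation suggests that the attacker should not expand when $d$ exceeds $d_c=s/(1-s)$.

On a general network, the attacker must also decide where to go and which foothold to risk, and the dynamic program becomes exponentially large. The same difficulty confronts a defender who wants to know how much a network can lose.

## 1.2 Model and Approach

We keep the rules of [1] for infection, detection and connectivity, and allow any finite graph. We compare a polynomial-time attacker with an unrestricted attacker who has the same information. Any difference between them is therefore due to computation.

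A branching process bounds the growth of every intrusion. Planning for a bounded number of infections loses little more than the survival probability of this process. Our main work is to show that no efficient method does better in the worst case, unless $\mathrm{PSPACE}=\mathrm{BPP}$.

## 1.3 Novelty

To our knowledge, neither a computational threshold nor an exact approximation guarantee was known for this model. Three features obstruct the usual hardness arguments:

- All edges are undirected and have the same parameters.
- The attacker can postpone a decision, or pursue both alternatives.
- Near the threshold, nearly every small foothold dies out, yet the reduction must carry an intrusion reliably through polynomially many stages.

## 1.4 Research Questions

- For which $s$ and $d$ can a nearly optimal policy be computed efficiently?
- When it cannot, how much reward must be given up?
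- Does perfect knowledge of the values remove the difficulty?

# Chapter 2: Background and Literature Review

Here we review the closest work and state the complexity result on which we rely.

## 2.1 Literature Review for Bandit and Cyber Models

Without detection, a long chain resembles the infinitely many-armed bandit of Berry et al. [2]. Bonald and Proutière [3] and Chan and Hu [4] give asymptotically optimal policies for that problem, in which acquiring an arm endangers nothing.

Hoffmann [5] surveys planning models for penetration testing. Lin et al. [6] prove that an exact attacker best response is NP-hard in an intrusion detection game. Tan, Chin and Ling [7] include a weak NP-hardness result for the exact value of an adaptive attacker. These results concern other models and exact optimization.

## 2.2 Literature Review for Computational Complexity

Condon, Feigenbaum, Lund and Shor [8] show that stochastic satisfiability is PSPACE-hard to approximate. Papadimitriou, Pollner, Saberi and Wajc [9] deduce hardness within some constant for online stochastic matching. Like them, we encode a formula in an expected reward.

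The form of our theorem follows the transition for counting weighted independent sets, due to Weitz [10], Sly [11], and Sly and Sun [12]. There, too, a threshold on the regular tree governs computation on all graphs of that degree. We borrow Sly's idea of attaching trees to random graphs to obtain gadgets with precise probabilities. We also use Valiant's amplification [13], and expose random matchings with clocks in the manner of Janson and Luczak [14].

A *formula game of size $\ell$* has $\ell$ clauses, each with three literals, and ordered variables $x_1,\dots,x_\ell$. Each variable is either *random*, set by a fair coin, or *chosen* by a player who sees all earlier variables.

**Proposition 2.2.1** (Shamir [15]) *For every language $\mathcal L\in\mathrm{PSPACE}$, an input can be converted in polynomial time to a formula game with the following property. If the input is in $\mathcal L$ (the yes case), the player can satisfy the formula with probability 1. Otherwise (the no case), no strategy satisfies it with probability above $1/2$.*

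This is $\mathrm{IP}=\mathrm{PSPACE}$ with public coins and perfect completeness. The verifier's final check is written as a formula whose auxiliary variables are chosen last. By padding, $\ell$ may be assumed larger than any fixed constant.

# Chapter 3: Problem Formulation and Methodology

We now define the model, state the main theorem, and prove its algorithmic half.

## 3.1 Background

Fix rational $s\in(0,1)$ and $d\in(0,1]$, and fix $\Delta\in\{3,4,\dots,\infty\}$. An *instance* consists of a finite undirected graph $G$ of maximum degree at most $\Delta$, a home node, a horizon $n$, and a prior for each node value $\mu_v\in[0,1]$. Priors are independent, and each is a point mass or a Beta distribution, with rational parameters. The attacker knows the instance.

Initially only home is infected. A node is *accessible* if a path of infected, unremoved nodes joins it to home. In each turn the attacker may idle or take one of two actions:

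- **Exploit** an accessible node $v$, receiving a $\mathrm{Bernoulli}(\mu_v)$ reward.
- **Attack** a never-infected neighbor of an accessible node $u$. The neighbor is infected with probability $s$. With probability $(1-s)d$, the node $u$ is removed. Otherwise nothing changes.

Let $V(\pi)$ be the expected total reward of a policy $\pi$, divided by $n$, and let $V^*=\max_\pi V(\pi)$. The *loss* of $\pi$ is $V^*-V(\pi)$. A possibly randomized algorithm or policy is *efficient* if it runs in time polynomial in $n$ and the instance length.

Call an attack *decisive* if it ends in infection or detection. A decisive attack succeeds with probability

$$p=\frac{s}{s+(1-s)d}.$$

Equivalently, each node has an independent hidden *budget* $N$, with $P(N\ge j)=p^j$. Its first $N$ decisive attacks succeed, and the next is detected. A budget may be drawn at the moment its node is infected. When time is irrelevant, we ignore attacks that are not decisive.

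## 3.2 The Branching Process

Put $b=\Delta-1$. A branching process with offspring $\min(N,b)$ has mean

$$m=p+p^2+\dots+p^b.$$

Its survival probability $t$ is positive exactly when $m>1$. Conditioning on the first child whose line survives gives

$$t=t\sum_{j=1}^{b}p^j(1-t)^{j-1}.$$

Now give the root $\min(N,\Delta)$ children instead, and let $Z$ be the total population. The same calculation yields

$$\theta_\Delta:=P(Z=\infty)=pt(2-t).\tag{3.1}$$

The equation for $t$ also shows that, as $\Delta\to\infty$,

$$\theta_\Delta\uparrow\theta_\infty=\max\{0,\,2-1/p\}=\max\{0,\,1-d/d_c\}.\tag{3.2}$$

**Proposition 3.2.1** *Under every policy, the number of nodes ever infected is stochastically at most $Z$.*

**Proof** Label home by the empty word, and label the $j$th node infected by the node labeled $\sigma$ by $\sigma j$. Assign independent budgets to the labels. A node other than home has at most $b$ neighbors besides its infector, so it infects at most $\min(N,b)$ nodes. Home infects at most $\min(N,\Delta)$. The labels used therefore form a subtree of the branching process. ∎

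## 3.3 Main Result

**Theorem 3.3.1** *Fix $s,d,\Delta$ as above, and fix $\varepsilon>0$.*

*(a) An efficient deterministic algorithm computes, for every instance, a policy $\pi$ with loss at most $\theta_\Delta+\varepsilon$, together with $V(\pi)$.*

*(b) Suppose $\theta_\Delta>0$. Every language in $\mathrm{PSPACE}$ has a randomized polynomial-time reduction to instances with known values in $\{0,1\}$ and polynomially bounded horizon, such that:*

- *in the yes case, $V^*\ge\theta_\Delta-\varepsilon$ with probability at least $9/10$;*
- *in the no case, $V^*\le\varepsilon$ always.*

**Corollary 3.3.2** *Assume $\mathrm{PSPACE}\ne\mathrm{BPP}$. The infimum over efficient policies of the worst-case loss is $\theta_\Delta$. If $\theta_\Delta>0$, then for every efficient policy $\pi$ and every $\varepsilon>0$, some instance with known values has*

$$V^*\ge\theta_\Delta-\varepsilon\qquad\text{and}\qquad V(\pi)\le\varepsilon.$$

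**Proof** Suppose no such instance exists, and apply (b) with $\varepsilon/2$. In the yes case, $V(\pi)>\varepsilon$ with probability at least $9/10$. In the no case, $V(\pi)\le\varepsilon/2$. Repeated simulation of $\pi$ distinguishes the cases, giving $\mathrm{PSPACE}=\mathrm{BPP}$. Part (a) supplies the matching upper bound. ∎

Let $p_\Delta\in(0,1)$ solve $p+\dots+p^{\Delta-1}=1$. Under the assumption of the corollary, arbitrarily small loss is efficiently attainable exactly when

$$d\ge d_\Delta:=\frac{1-p_\Delta}{p_\Delta}\cdot\frac{s}{1-s}.$$

| $\Delta$ | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|
| $d_\Delta/d_c$ | 0.618 | 0.839 | 0.928 | 1 |

## 3.4 Truncated Planning Algorithm

1. Choose a constant $k$ with $P(Z\ge k)\le\theta_\Delta+\varepsilon$.
2. Forbid attacks once $k$ nodes have been infected.
3. Solve the restricted problem by backward induction.

**Proof of Theorem 3.3.1(a)** One restricted policy follows an optimal policy until $k$ nodes have been infected, and then idles. By Proposition 3.2.1, its loss is at most $P(Z\ge k)$. The best restricted policy does at least as well.

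A state records the turn, the infected nodes, which of them are removed, and the numbers of zeros and ones observed at each. There are at most $(n+1)\bigl(2|G|(n+1)^2+1\bigr)^k$ states, and transition probabilities are rational. Backward induction therefore takes polynomial time. ∎

# Chapter 4: Analysis and Results

This chapter proves Theorem 3.3.1(b). We first show that an idealized game is hard, and then build it inside a network.

By (3.2), we may assume that $\Delta$ is finite and $m>1$. Write $\theta=\theta_\Delta$. Unspecified positive constants $c,C$, and those in $O(\cdot)$, depend only on the fixed parameters.

## 4.1 The Capture Game

Let $f(x)=p\bigl(1-(1-x)^b\bigr)$. This function is increasing and strictly concave on $[0,1]$, with $f'(0)=bp>m>1$. It has a unique fixed point $a\in(0,1)$, and $f'(a)<1$.

A *scheme* is a finite acyclic system of *sites* and directed *links*. It has a source with no incoming link and a sink with no outgoing link. Initially only the source is captured. Each link may be tried once, after its tail is captured. Different links use independent randomness, and there are two kinds.

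- An **arc** $X\to Y$ captures $Y$ with a specified probability.
- A **fork** $X\to(Y_0,Y_1)$ becomes *armed* with probability $a$. An armed fork may be *fired* once, at any later time, with a preference $z\in\{0,1\}$. Firing draws a budget $N$ and $\mathrm{Bernoulli}(t)$ variables $\zeta_1,\zeta_2$, all independent. It captures $Y_z$ if $N\ge1$ and $\zeta_1=1$. It captures $Y_{1-z}$ if $N\ge2$ and $\zeta_2=1$.

A head of a fork is not the sink and has no other incoming link. The player sees which forks are armed and which sites are captured, and wins by capturing the sink. The *value* is the largest winning probability.

A *plan* is a depth-first strategy. It processes a site by trying its links in a fixed order, skipping arcs whose heads are already captured. It fires armed forks immediately, with preferences determined by the set of sites captured so far. It processes each newly captured site at once. At a fork, it finishes with the preferred head before looking at the other.

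A scheme is *standard* if all arcs have probability $apt$. Suppose a standard scheme has at most $M$ links. By coupling, replacing $(a,t)$ with $(a',t')$ throughout changes the winning probability of any strategy by at most

$$M\bigl(|a-a'|+2|t-t'|\bigr).\tag{4.1}$$

## 4.2 Hardness of the Capture Game

A single fork expresses only a weak preference. We represent each variable by many forks, and arrange that a noticeable fraction must be fired before the next variable becomes available.

**Proposition 4.2.1** *A formula game of large size $\ell$ determines a scheme of polynomial size and a number $v_0\in[0,1]$ with the following properties. In the yes case, some plan wins with probability at least $v_0-O(\ell^{-8})$. In the no case, the value is at most $v_0-c\ell^{-7}$.*

**Proof** *Stages.* Put $w=\ell^{17}$. Create sites $S_1,\dots,S_{\ell+1}$, with source $S_1$. For each $i\le\ell$, add:

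- $w$ forks $S_i\to(Y_{i,0,j},Y_{i,1,j})$, for $1\le j\le w$;
- an arc of probability $\ell/w$ from every $Y_{i,z,j}$ to $S_{i+1}$;
- if $x_i$ is random, an arc of probability $1/2$ from $S_i$ to a new site $R_i$. Its outcome $\xi_i\in\{0,1\}$ is drawn in advance and hidden until the arc is tried.

*Payoff.* At the end of play, let $u_i(z)$ be the uncaptured fraction of the sites $Y_{i,z,j}$. Let $r_i$ indicate that $R_i$ is uncaptured. Put

$$\alpha=1-apt,\qquad\beta=1-ap^2t,$$

so that $0<\alpha<\beta<1$. Write $(i,z)$ for the literal $x_i=z$, and define

$$
\begin{aligned}
U={}&\sum_{\text{clauses }Q}\Biggl[\prod_{(i,z)\in Q}\bigl(\beta u_i(z)-\alpha u_i(1-z)\bigr)+\prod_{(i,z)\in Q}\bigl(u_i(0)+u_i(1)\bigr)\Biggr]\\
&+\sum_{i\text{ random}}\bigl[u_i(1)+2r_iu_i(0)\bigr].
\end{aligned}
$$

Each clause expands into eight monomials with coefficients in $[0,2]$. All coefficients of $U$ are thus nonnegative, and their sum $\Lambda$ is at most $19\ell$.

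Consider a monomial with coefficient $\gamma$ and $h$ factors of the form $u_i(z)$. For each of the $w^h$ ways to select one corresponding site per factor, create a *collector* site. Give it arcs of probability 1 from the selected sites, and from $R_i$ if $r_i$ is a factor. Give it an arc to the sink of probability $1-\exp(-\gamma/(\ell w^h))$.

The player loses nothing by eventually making every available move. Arcs into the sink may be postponed to the end, since the player can proceed as though they had failed. For each monomial, the uncaptured fraction of its collectors is the product of its factors. The probability of losing is therefore

$$E\,e^{(U-\Lambda)/\ell}.\tag{4.2}$$

*Concentration.* Let $y_i(z)$ be the fraction of armed forks at stage $i$ fired with preference $1-z$. We claim that, outside an event of probability $O(e^{-c\ell})$, all $S_i$ are captured and

$$u_i(z)=\alpha+(\beta-\alpha)y_i(z)+O(\ell^{-8}),\qquad y_i(0)+y_i(1)=1.\tag{4.3}$$

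Suppose $S_i$ is captured. The number of armed forks is binomial with mean $aw$. Given the past, each firing captures its preferred head with probability $pt$ and its other head with probability $p^2t$. Azuma's inequality bounds the deviations of the armed and captured counts by $\ell^{-8}w$, except with probability $O(e^{-\ell/2})$. This gives (4.3).

In particular, at least $(1-\beta)w$ arcs to $S_{i+1}$ become available. The probability that the first $\lfloor(1-\beta)w\rfloor$ such arcs tried all fail is $O(e^{-c\ell})$. A union bound proves the claim.

Under (4.3), up to errors $O(\ell^{-8})$,

$$\beta u_i(z)-\alpha u_i(1-z)=(\beta^2-\alpha^2)y_i(z),\qquad u_i(0)+u_i(1)=\alpha+\beta.$$

Since $r_i=1-\xi_i$, we obtain $U=U_0+\Pi+O(\ell^{-7})$, where

$$U_0=\ell(\alpha+\beta)^3+\sum_{i\text{ random}}\bigl[\alpha+(\alpha+\beta)(1-\xi_i)\bigr],$$

$$\Pi=(\beta^2-\alpha^2)^3\sum_Q\prod_{(i,z)\in Q}y_i(z)+(\beta-\alpha)\sum_{i\text{ random}}y_i(\xi_i)\ \ge0.$$

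The variable $U_0$ lies in $[0,\Lambda]$ and does not depend on the strategy. Set $v_0=1-E\,e^{(U_0-\Lambda)/\ell}$. This expectation is an explicit product.

*Yes case.* At $S_i$, first try the arc to $R_i$, if there is one. Fire all armed forks with preference $x_i$, where $x_i=\xi_i$ for a random variable and otherwise $x_i$ follows the satisfying strategy. This is a plan, and it gives $\Pi=0$. Equation (4.2) proves the assertion.

*No case.* For a chosen variable, define $x_i$ as the majority preference among stage-$i$ forks fired before $S_{i+1}$ is captured, taking 0 in a tie. For a random variable, set $x_i=\xi_i$.

No $\xi_j$ with $j>i$ can be seen before $S_{i+1}$ is captured. After fixing all randomness other than the $\xi_j$, we have thus defined a legal strategy for the formula game. It violates a clause with probability at least $1/2$.

If $S_{i+1}$ is captured before $w/(8\ell^2)$ stage-$i$ forks have been fired, then one of the first $w/(4\ell^2)$ arcs tried into it has succeeded. This has probability at most $1/(4\ell)$. Hence, with probability at least $1/4-O(e^{-c\ell})$, a clause is violated, (4.3) holds, and every chosen variable satisfies

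$$y_i(1-x_i)\ge\frac1{16\ell^2}.$$

On this event, either some random variable has $y_i(\xi_i)\ge1/2$, or all three factors for the violated clause are at least $1/(16\ell^2)$. In both cases $\Pi\ge c\ell^{-6}$. Because $e^{(U_0-\Lambda)/\ell}\ge e^{-19}$, the probability (4.2) exceeds $1-v_0$ by at least $c\ell^{-7}-O(\ell^{-8})$. ∎

**Proposition 4.2.2** *For every fixed $\delta>0$, a formula game can be converted in polynomial time to a standard scheme with the following properties. In the yes case, some plan wins with probability at least $1-\delta$. In the no case, the value is at most $\delta$.*

**Proof** Join two schemes *in series* by identifying the first sink with the second source. Join them *in parallel* by identifying their sources and their sinks. Plans winning with probabilities $x,y$ combine into plans winning with probabilities $xy$ and $1-(1-x)(1-y)$, respectively.

The same expressions in the values are upper bounds. In series, the second scheme cannot start until the first is won. In parallel, each move affects only one scheme, so the product of the two optimal conditional losing probabilities is a submartingale.

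Proposition 4.2.1 separates the two cases by margins of order $\ell^{-7}$ around a computable number $v\in[-1,1]$. Add an arc of probability $1/2$ in series. Then add a parallel arc whose probability $r$ satisfies

$$1-(1-r)(1-v/2)=\varphi:=\frac{\sqrt5-1}{2}.$$

Here $1/4<1-r<1$, so the cases are now separated by margins of order $\ell^{-7}$ around $\varphi$.

Four copies of a scheme implement $F(x)=1-(1-x^2)^2$. This map fixes $\varphi$, has $F'(\varphi)>1$, and drives all other points of $[0,1]$ to 0 or 1. After $O(\log\ell)$ iterations, the bounds are $1-\delta/2$ and $\delta/2$. The size remains polynomial.

Finally, let $\kappa=apt$. Replace each arc by $j$ parallel chains of $h$ standard arcs. This bundle succeeds with probability $1-(1-\kappa^h)^j$. Given $\rho>0$, take the least $h$ with $\kappa^h\le\rho$. Some $j=O(\rho^{-1}\log\rho^{-1})$ then approximates any prescribed probability within $\rho$.

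Plans carry over to the bundles. A bundle is no more useful than one arc with the same success probability, since its entire outcome could be revealed at first use. Take $\rho$ to be a small multiple of $\delta$ divided by the number of arcs. All probabilities are needed only to inverse-polynomial accuracy, and $a,t$ can be computed by bisection. ∎

## 4.3 From Schemes to Networks

Take a standard scheme with at most $M\ge2$ sites and at most $M$ links. Fix rational constants $m<\nu<\lambda<bp$. For a sufficiently large $C$, put

$$H=\lceil C\log M\rceil,\qquad T=b^{2H},\qquad K=T^5.$$

Let $L$ be the least integer with $p^L\le\nu^{-H}$.

**Cores.** Each site has a *core* of $K$ nodes, each with $\Delta$ half-edges. It also has *ports*, which are half-edges belonging to the nodes described next.

**Links.** A link with tail $X$ becomes a gadget with three parts.

1. Its *funnel* is a complete $b$-ary tree of height $H$. Each leaf is extended by a *lead*, a path of $L$ further nodes. The far end of each lead has one port at $X$.
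2. Its *gate* is a node adjacent to the funnel root.
3. For each head $Y$, the gate is adjacent to the root of an *entry tree*. This is a complete $b$-ary tree of height $H$, each of whose leaves has $b$ ports at $Y$.

**Home.** Home is adjacent to the roots of $\Delta$ entry trees for the source.

**Matching.** At each site, independently, match all core half-edges and ports uniformly at random, adding a dummy port if parity requires it. Delete loops, pairs of ports, and the dummy pair, and merge repeated edges.

**Values.** Nodes in the core of the sink have value 1. All others have value 0.

The resulting graph has maximum degree at most $\Delta$ and size polynomial in $M$. Each site has at most $T$ ports, and each entry tree has fewer than $T/2$ nodes.

A funnel is *open* if it has a leaf-to-root path on which every budget is at least 1. This has probability $a_H=f^{\circ H}(p)$. Let $t_H$ be the probability that the branching process with offspring $\min(N,b)$ reaches generation $H$. Both sequences are iterates of increasing, strictly concave maps converging to an attracting fixed point. Therefore

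$$|a_H-a|+|t_H-t|=O(e^{-cH}).\tag{4.4}$$

The funnel gives a link its direction. Infections moving toward the root can begin on many leads, and their density initially grows by a factor near $bp$ per level. Infections moving away from the root multiply by at most $m$ per level. The leads are long enough to stop the second flow but not the first.

## 4.4 An Upper Bound for Every Attacker

**Proposition 4.4.1** *For every outcome of the matchings and every policy, the probability of infecting a node of value 1 is at most the value of the scheme plus $O(Me^{-cH})$.*

**Proof** A *leak* is a chain of successive infections running from a funnel root down to the far end of one of its leads. Whether a node joins a downward chain from the root is decided before its budget is drawn. The expected number of chain nodes thus grows by at most $m$ per funnel level and by at most $p$ per lead step. Hence

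$$P(\text{some leak})\le Mm^Hp^L\le M(m/\nu)^H.\tag{4.5}$$

Call a site *reached* once a leaf of one of its entry trees is infected. Before any leak, a core can be infected only after its site is reached. Otherwise its first infection would come from a lead. While the core is uninfected, that lead can be reached only through the funnel root, which is a leak.

We next represent the randomness of an entry tree so that it does not depend on the order of attack. Assign budgets by genealogical labels, as in Proposition 3.2.1, to nodes infected downward from its root. Other nodes receive fresh budgets. Call the family of labeled budgets *deep* if its branching process reaches generation $H$. This has probability $t_H$. In a fork, assign the first family to whichever tree the gate attacks first.

A player of the capture game with parameters $(a_H,t_H)$ can now simulate the attacker until a leak occurs. We maintain the invariant that every reached site is captured.

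*Arcs.* Consider the first infection in the gadget of $X\to Y$. If $Y$ is already captured, the player samples the gadget's randomness privately. Otherwise the infection came from the core of $X$, so $X$ is captured. The player tries the arc and samples the gadget's randomness conditionally on the result. Success corresponds to an open funnel, a gate budget of at least 1, and a deep family. This event has probability $a_Hpt_H$, as required.

*Forks.* The heads have no other incoming links, so the first infection comes from the tail. The player tries the fork and samples the funnel conditionally, identifying "armed" with "open." The gate must be infected before either entry tree, which requires an open funnel. When the gate makes its first decisive attack, toward $Y_z$, the player fires with preference $z$. The gate budget and the two families are sampled conditionally on the result, with $\zeta_i$ indicating that family $i$ is deep.

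All other randomness is sampled privately. Each gadget receives its correct law, so the simulation is exact.

Suppose a site other than the source is reached for the first time. Its core is still uninfected, so its entry tree was infected from the gate downward. The funnel is therefore open, the gate has the required budget, and the relevant family is deep. Thus the player has captured the site, which proves the invariant.

Infecting the core of the sink consequently implies a leak or a win for the player. Apply (4.1), (4.4) and (4.5). ∎

## 4.5 A Depth-First Attacker

**Proposition 4.5.1** *Suppose a plan wins with probability $v$. With unlimited time, some policy obtains an accessible node of value 1 with probability at least $\theta v-O(Me^{-cH})$, averaged over the matchings.*

**Proof** We describe a policy that reveals the matchings as it proceeds. Every attack is repeated until it is decisive.

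*Searches.* Infecting the root of an entry tree starts a *search*. Each node of the search has $b$ forward half-edges, namely all but the one through which it was infected. It takes these in a fixed order. An unmatched half-edge that is not internal to the entry tree is first *exposed*, meaning that its partner is revealed. The exposure is *bad* if the partner is a port or belongs to a core node that already has a matched half-edge.

Each forward half-edge receives a *trial* with success probability $p$:

- If it leads to a child in the entry tree, or has just had a good exposure, the trial is an attack. After a success, the search handles the new node before resuming.
- Otherwise the half-edge is *wasted*, and the trial is a private coin toss.

After its first failed trial, or after $b$ trials, the node is abandoned and the search returns to its parent. A search *takes hold* when it has infected $T$ nodes. Its site is then regarded as captured.

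*Clocks.* Generate each matching by giving its half-edges independent uniform ranks in $[0,1]$. At an exposure, choose the other unmatched half-edge of smallest rank. This partner is uniform, given the past. The site's *clock* is the rank of the latest partner. Given the past, the new clock reading is independent of the partner's identity, so an attacker given only the graph can generate the clock privately.

Put

$$c_0=\frac{m-1}{24b^2},\qquad q=\frac{c_0}{8\Delta(M+1)}.$$

Give the $j$th link in the plan's order at each site the *window* $(jq,(j+1)q]$. End a search when its clock exceeds $(M+1)q$.

*Following the plan.* Home attacks its entry roots in turn until a search takes hold or home is removed. At a captured site, suppose an exposure meets a lead of a link during that link's window. Unless the plan skips the link or its gate is already infected, replace the coin toss by an attack on the lead. On success, climb toward the gate, stopping at a detection or at a previously infected node.

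From the gate, attack the entry root of the head, or of the preferred head for a fork. If this succeeds, run the new search to completion. For a fork, the gate then attacks the other entry root, provided the gate has not been removed. Finally, resume the interrupted search.

These excursions do not change the law of the interrupted search, because the scheme is acyclic and the substituted attack is also a $p$-trial. Every attack comes from the end of an intact path from home, so the policy is legal.

We now exclude four events, each of probability $O(Me^{-cH})$.

**(i) Early collisions.** Exclude a pair of ports matched together, or a bad exposure in a search that has not yet taken hold. At one site, at most $T$ searches begin, and they make at most $bT^2$ such early exposures. Each is bad with conditional probability $O(T^2/K)$. A matched pair of ports has probability $O(T^2/K)$. The total is $O(T^4/K)=O(1/T)$ per site.

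**(ii) Late extinction.** Exclude a search that takes hold and then dies out with at most $c_0K$ nodes. By (i), we may assume that earlier searches at its site had no bad exposures.

Draw in advance the number $B_i$ of successful trials available to its $i$th node. These variables are independent copies of $\min(N,b)$. Every wasted half-edge is one of the two half-edges of a bad exposure. Thus, if the search dies out with exactly $i$ nodes after $D$ bad exposures,

$$B_1+\dots+B_i\le i-1+2D.$$

The search makes at most $bi$ exposures. For $i\le c_0K$, each is bad with conditional probability at most

$$\frac{T+\Delta(bc_0K+bT^2)}{\Delta K/2}\le3bc_0.$$

The number of bad exposures among the first $bi$ is therefore dominated by a binomial variable with mean $(m-1)i/8$. Extinction requires either $D\ge(m-1)i/4$ or $\sum_{j\le i}B_j\le(m+1)i/2$. Each has probability at most $e^{-ci}$. Summing over $i\ge T$ gives $O(e^{-cT})$ per search.

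**(iii) Unusual ranks.** Exclude a site with at most $2bT^2$ ranks below $q$, or with more than $c_0K/2$ ranks below $(M+1)q$. These binomial counts have means at least $cT^4$ and at most $c_0K/4$, respectively. The probability is $O(1/T)$ per site.

Outside (i)–(iii), a search that takes hold does so before its clock exceeds $q$. It then continues until the clock exceeds $(M+1)q$, since infecting $c_0K$ nodes requires more than $c_0K/2$ exposures. It therefore meets every lead whose port has a rank in the window of its link.

**(iv) Missed funnels.** Call a lead *ready* if its port has a rank in its window, the trial at that port succeeds, and all its nodes have budget at least 1. Use an independent $p$-coin if that trial never occurs. Each trial is a fresh coin, even given all ranks and all lead and funnel budgets. Leads are thus independently ready with probability $qp^{L+1}$, independently of the funnel budgets.

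Exclude a funnel that is open but has no open path starting from a ready lead. For one funnel, this has probability

$$a_H-f^{\circ H}(x_0),\qquad x_0=qp^{L+2}\ge c\,\nu^{-H}/M.$$

Choose $x_*>0$ such that $f(x)\ge\lambda x$ on $[0,x_*]$. Then $f^{\circ j}(x_0)\ge\min(\lambda^jx_0,x_*)$. Choose $\eta>0$ with $\lambda^{1-\eta}>\nu$. For large $C$, the iterates reach $x_*$ within $\lceil(1-\eta)H\rceil$ steps. The remaining iterations give $f^{\circ H}(x_0)\ge a-O(e^{-cH})$. By (4.4), the excluded probability is $O(e^{-cH})$ per link.

*Comparison with the plan.* An open path from a ready lead delivers an infection to the gate. If an earlier climb entered that path, the earlier climb already did so. Outside (i)–(iv), a link that is tried therefore reaches its gate exactly when its funnel is open.

Give each entry tree its own sequence $(B_i)$. Outside (i)–(iv), its search takes hold exactly when $B_1+\dots+B_i\ge i$ for all $i<T$. This is the event that a branching process has at least $T$ individuals. Its probability $t'$ satisfies $t\le t'\le t+O(e^{-cT})$.

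These events, the events that funnels are open, and the gate budgets are mutually independent. Apart from the excluded events, home thus captures the source with probability at least $\theta$, and the attacker then executes the plan with parameters $(a_H,t')$. A search that takes hold at the sink has infected a core node, which was accessible when infected. Equations (4.1) and (4.4) finish the proof. ∎

## 4.6 Completing the Reduction

**Proof of Theorem 3.3.1(b)** Put $\delta=\varepsilon/40$. Apply Propositions 2.2.1 and 4.2.2, and build the network of Section 4.3. Choose $C$ so large that the errors in Propositions 4.4.1 and 4.5.1 are at most $\delta$, and that $P(Z>H)\le\theta+\delta$. Set

$$n=\left\lceil\frac{2|G|}{s\delta}\right\rceil.$$

In the no case, Proposition 4.4.1 gives $V^*\le2\delta$ for every matching.

In the yes case, follow the policy of Proposition 4.5.1 until it obtains a node of value 1, and exploit that node thereafter. Each decisive attack infects or removes a node, so the expected time spent attacking is at most $2|G|/s\le\delta n$. Averaging over the matchings gives $E\,V^*\ge\theta-3\delta$.

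Every node of value 1 is farther than $H$ from home. Proposition 3.2.1 therefore gives $V^*\le\theta+\delta$ for every matching. Markov's inequality, applied to $\theta+\delta-V^*$, yields

$$P(V^*<\theta-\varepsilon)\le\frac{4\delta}{\varepsilon}=\frac1{10}.\qquad∎$$

# Chapter 5: Conclusions

We close with the answers to the research questions. They assume fixed rational $0<s<1$ and $0<d\le1$, and $\mathrm{PSPACE}\ne\mathrm{BPP}$.

Arbitrarily small loss is efficiently attainable on all networks exactly when $d\ge s/(1-s)$. Below that value, the unavoidable worst-case loss per turn is $1-d(1-s)/s$. With maximum degree $\Delta$, the threshold is $d_\Delta$ and the loss is $\theta_\Delta$. The loss is the same whether Beta priors are allowed or all values are known, so perfect information does not remove the difficulty.

The same limit applies to a defender assessing a network. Theorem 3.3.1(a) efficiently locates $V^*$ in an interval of length $\theta_\Delta+\varepsilon$. Part (b) rules out a guarantee of length $\theta_\Delta-\varepsilon$.

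These are worst-case, additive guarantees, and the degree of the polynomial in part (a) depends on $\varepsilon$. The hard networks contain cycles and many nodes of value 0. We do not settle the complexity on trees or on networks whose nodes all share one prior, and we do not model the traffic information that routers supply in [1].

# List of References

[1] D. Kronzilber, "Multi-armed bandit models of network intrusion in the cyber domain," M.S. thesis, Naval Postgraduate School, 2017.

[2] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Annals of Statistics*, vol. 25, 1997.

[3] T. Bonald and A. Proutière, "Two-target algorithms for infinite-armed bandits with Bernoulli rewards," in *NIPS*, 2013.

[4] H. P. Chan and S. Hu, "Infinite arms bandit: Optimality via confidence bounds," arXiv:1805.11793, 2018.

[5] J. Hoffmann, "Simulated penetration testing: From 'Dijkstra' to 'Turing Test++'," in *ICAPS*, 2015.

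[6] X. Lin, Z. Zhang, Z. Zhang, K. S. Chan, and G. Xue, "Resource-aware intrusion detection in infrastructure networks: A game-theoretic approach," arXiv:2608.06655, 2026.

[7] R. K. M. Tan, H. H. Chin, and C. K. Ling, "Security games on series-parallel attack graphs with adaptive attackers," arXiv:2608.21259, 2026.

[8] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM Journal on Computing*, vol. 26, 1997.

[9] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," arXiv:2102.10261, 2021.

[10] D. Weitz, "Counting independent sets up to the tree threshold," in *STOC*, 2006.

[11] A. Sly, "Computational transition at the uniqueness threshold," in *FOCS*, 2010.

[12] A. Sly and N. Sun, "Counting in two-spin models on $d$-regular graphs," *Annals of Probability*, vol. 42, 2014.

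[13] L. G. Valiant, "Short monotone formulae for the majority function," *Journal of Algorithms*, vol. 5, 1984.

[14] S. Janson and M. J. Luczak, "A new approach to the giant component problem," *Random Structures & Algorithms*, vol. 34, 2009.

[15] A. Shamir, "IP = PSPACE," *Journal of the ACM*, vol. 39, 1992.
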